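\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\poly}{poly}
\newcommand{\eps}{\varepsilon}

\title{The Complexity of Approximating Finite Menu\\
Decompression Schedules with Many Compartments\thanks{The model is a mathematical idealisation. Nothing here should be used to plan a dive.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite menu decompression scheduling when the number $n$ of tissue compartments is part of the input. Marsh minimised time plus weighted risk within a factor $1+\eps$ using about $(\kappa/\eps)^n$ states, where $\kappa$ is a condition number. We keep his Lipschitz and evaluation assumptions and remove the exponential dependence on $n$. Let $N$ be the input length, $\ell=\log(20(1+\kappa)/\eps)$, $r$ the number of distinct tissue rates, and $\Lambda\ge2$ a bound on the horizon times the fastest rate. Our running time is $\poly(N)\exp(O(\ell D))$, where
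\[
D=\min\left\{r,\ \ell\,\frac{\log(2+\Lambda/\ell)}{\log(2+\ell/\Lambda)}\right\}.
\]
This is quasi-polynomial for arbitrary $n$ when $\kappa$ and $\Lambda$ are polynomially bounded. An analogous bound holds for a hard risk cap under a risk repair hypothesis. Assuming the Exponential Time Hypothesis, the exponent $\ell D$ for the weighted objective is optimal up to a constant factor, for regularly growing parameters with $\Lambda\le e^\ell$ and $D$ above a constant. Under the same hypothesis, no fully polynomial scheme exists for variable $n$, even with polynomial conditioning, one gas, piecewise linear penalties and no terminal risk.
\end{abstract}

\section{Introduction}

A diver returning from depth pauses at a sequence of stops so that dissolved inert gas can leave the body. In the models of Haldane, Workman and B\"uhlmann, the body is a bank of $n$ first order compartments, each with its own rate and pressure ceiling \cite{Boycott,Workman,Buehlmann}. Marsh \cite{Marsh} studied the resulting trade off between ascent time $T$ and a risk $R$ that penalises excess over the ceilings. When each stop offers a finite menu, his Theorem~7.2 minimises $T+\lambda R$ within a factor $1+\eps$ on a tissue grid with $(1+\lceil4\kappa/\eps\rceil)^n$ nodes. This is a fully polynomial scheme if $n$ is fixed and the condition number $\kappa$ is polynomially bounded. For variable $n$ it takes exponential time.

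Two facts govern the variable dimension problem. First, all compartments are driven by the same input, so reachable states occupy only a small part of the grid. Second, the information that these states do carry can be used for computation. A staircase of stops can store integers in the tissues, and ordinary oversaturation penalties can read them back in any order. The first fact gives an algorithm, and the second gives a matching lower bound.

\paragraph{Contributions.}
We work under Assumptions~\ref{ass:comp}--\ref{ass:cond}, with the notation of Table~\ref{tab:notation}.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item A $(1+\eps)$-optimal schedule can be found in time $\poly(N)\exp(O(\ell D))$ (Theorem~\ref{thm:upper}). If $\kappa$ and $\Lambda$ are polynomial in $N$, this is $\exp(O(\log^3(N/\eps)))$ for any number of compartments.
\item The capped problem has a bicriteria scheme with a running time of the same form. Under Marsh's risk repair hypothesis the cap is met exactly (Theorem~\ref{thm:cap}).
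\item Under the Exponential Time Hypothesis, the exponent in (i) is optimal up to a constant factor. This holds for regularly growing parameters with $\Lambda\le e^\ell$ and $D$ above a constant (Theorem~\ref{thm:lower}). With unrestricted $r$, the optimal exponent has order $\ell^2/\log\ell$ for $\Lambda=2$, order $\ell^2$ for $\Lambda=\ell$, and order $\ell^3$ for $\Lambda=2^\ell$.
\item Under the same hypothesis, there is no fully polynomial scheme even for polynomially conditioned instances with $O(\log^2N)$ compartments (Corollary~\ref{cor:nofptas}).
\end{enumerate}

\subsection{Notation and abbreviations}

Logarithms are natural unless a base is shown. FPTAS stands for fully polynomial time approximation scheme, and ETH for the Exponential Time Hypothesis. For $\ell,\Lambda\ge1$ put
\begin{equation}\label{eq:d}
d(\ell,\Lambda):=\ell\,\frac{\log(2+\Lambda/\ell)}{\log(2+\ell/\Lambda)}.
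\end{equation}
This function increases with $\Lambda$ and is at least $1/2$. It is $O(\ell^2)$ when $\Lambda\le e^\ell$.

\begin{table}[ht]
\centering
\caption{Main symbols.}\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$N$, $E$ & input length in bits, number of layers\\
$n$, $r$ & number of compartments, number of distinct rates\\
$T_0$, $H$ & total transit time, longest duration of a schedule\\
$\Lambda$ & $\max\{2,Hk_{\max}\}$, where $k_{\max}$ is the fastest rate\\
$\kappa$ & condition number, defined in \eqref{eq:kappa}\\
$\ell$ & logarithmic precision\\
$D$ & effective dimension $\min\{r,d(\ell,\Lambda)\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and related work}

Ascent profiles have been optimised analytically \cite{Lewis}, by nonlinear optimal control \cite{Gutvik}, and by shortest path search \cite{Murphy}. Fukui \cite{Fukui} recently gave formally verified tests for whether a given schedule respects its ceilings. The closest work is \cite{Marsh}, from which we take the model, the condition number and the repair hypothesis. It proves that the exact capped problem is NP-hard with one compartment. That reduction starts from \textsc{Subset Sum} and does not exclude an FPTAS. We know of no earlier approximation scheme for this problem with subexponential dependence on $n$, and of no earlier lower bound for such schemes.

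Our algorithm trims the state space of a dynamic program, as in \cite{IbarraKim,Woeginger}. Hsu, Lee and Rong \cite{Hsu} bounded the cost of planning under partial observation by a covering number of the reachable set. The covering estimates that we need are also known in closely related forms. The order $\ell^2/\log\ell$ for entire functions of exponential type is in Kolmogorov and Tikhomirov \cite{KT}. For Laplace transforms of probability measures, Gao, Li and Wellner \cite{GLW} obtained $O(\ell^2)$ per dyadic band and the sharp order $\ell^3$ in $L^2[0,1]$. Lemma~\ref{lem:reach} adapts these estimates to tissue states.

A large covering number does not by itself make explicit instances hard. The main new step is Lemma~\ref{lem:quad}, which uses affine ceilings and penalties on single compartments to test the stored information repeatedly. The reduction also uses three standard tools: interpolation by Blaschke products \cite{Garnett}, grouping the vertices of a colouring instance \cite{LMS}, and quadratic Sidon codes in the style of Erd\H{o}s and Tur\'an \cite{ET}. The only external theorem on which we rely is due to Impagliazzo, Paturi and Zane \cite{IPZ}: under ETH there is $c_*>0$ such that no deterministic algorithm decides $3$-colourability of graphs with vertex set $V$ in time $O(e^{c_*|V|})$.

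\section{Model and conditioning}

\begin{assumption}[Compartments and risk]\label{ass:comp}
Ambient pressure at depth $z$ is $P_a(z)=P_{\rm surf}+\gamma z$. A gas with inert fraction $F_I$ supplies the inspired pressure $q=F_I(P_a(z)-w)$, where $0<w<P_{\rm surf}$. Starting from $P^0\ge0$, the tissue pressures obey
\[
\dot P_i=k_i(q-P_i),\qquad k_i>0,\quad i=1,\dots,n.
\]
The ceilings are $M_i=a_i+b_iP_a(z)$ with $a_i>0$ and $0<b_i\le1$. An ascent of duration $T$ has risk and scalarised cost
\[
R=\sum_{i=1}^n\int_0^T\phi_i\!\left(\frac{(P_i-M_i)_+}{M_i}\right)dt+\Psi(P(T)),
\qquad J=T+\lambda R,
\]
where $\lambda>0$. Each $\phi_i$ is convex and nondecreasing with $\phi_i(0)=0$. The terminal risk $\Psi$ is nonnegative and nondecreasing.
\end{assumption}

\begin{assumption}[Finite menus]\label{ass:menu}
Rational depths $z_0>\dots>z_E=0$ and a rational ascent rate $\dot z_{\max}$ are given. Each layer $j=0,\dots,E-1$ has an explicitly listed nonempty menu. An action is a hold of rational length at $z_j$, followed by an ascent to $z_{j+1}$ at rate $\dot z_{\max}$, on specified gases that respect the oxygen and narcosis limits. A schedule selects one action per layer. Its total transit time is $T_0=z_0/\dot z_{\max}$.
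\end{assumption}

\begin{assumption}[Bounds and evaluation]\label{ass:cond}
The input contains $\lambda$ and positive bounds $\bar P$, $L_j$, $L_\Psi$, all rational. Initial and inspired pressures are at most $\bar P$. On $[0,\bar P]^n$ with the norm $\|\cdot\|_1$, the running risk of each action in layer $j$ is $L_j$-Lipschitz in the incoming state, and $\Psi$ is $L_\Psi$-Lipschitz. Transitions, action risks and $\Psi$ can be evaluated within $2^{-p}$ in time $\poly(N+p)$.
\end{assumption}

Following \cite[Theorem 7.2]{Marsh}, set
\begin{equation}\label{eq:kappa}
\Gamma:=n\left(\sum_{j=0}^{E-1}(j+1)L_j+(E+1)L_\Psi\right),
\qquad \kappa:=\frac{\bar P\lambda\Gamma}{T_0}.
\end{equation}
A common input never increases the difference of two tissue pressures. Hence the risk of a fixed continuation from layer $j$, including $\Psi$, is $\Gamma_j$-Lipschitz for $\|\cdot\|_\infty$, where
\begin{equation}\label{eq:suffix}
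\Gamma_j:=n\Bigl(L_\Psi+\sum_{l\ge j}L_l\Bigr),\qquad \sum_{j=1}^E\Gamma_j\le\Gamma.
\end{equation}

\section{State compression and dynamic programming}

\subsection{The states that a schedule can reach}

\begin{lemma}[Separated reachable states]\label{lem:reach}
Let $\ell\ge1$. A set of reachable tissue states whose pairwise $\|\cdot\|_\infty$ distances exceed $2\bar Pe^{-\ell}$ has at most $\exp(O(\ell D))$ elements. The same holds with $D$ replaced by $\ell\log(2k_{\max}/k_{\min})$. The implied constants are absolute.
\end{lemma}

\begin{proof}
For measurable $u:[0,H]\to[0,1]$, put $F_u(k)=\int_0^Hke^{-ks}u(s)\,ds$. A state reached at time $t$ has coordinates
\[
P_i=P_i^0\bigl(1-F_{u_1}(k_i)\bigr)+\bar PF_{u_2}(k_i).
\]
Here $u_1(s)=1$ and $u_2(s)=q(t-s)/\bar P$ for $s\le t$, and both vanish afterwards. It suffices to divide the functions $u$ into $\exp(O(\ell D))$ classes on which every $F_u(k_i)$ varies by at most $e^{-\ell}$. Two states with the same pair of classes are then within $2\bar Pe^{-\ell}$.

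Quantising the $r$ values $F_u(k_i)$ gives $\exp(O(\ell r))$ classes. For the other bounds we quantise moments of $u$, all lying in $[0,1]$, with mesh $e^{-2\ell}/2$. Each moment multiplies the number of classes by $e^{O(\ell)}$.

First consider rates with $kH\le a:=\min\{\Lambda,\ell\}$. We have
\[
F_u(k)=\sum_{j\ge1}(-1)^{j-1}\frac{(kH)^j}{j!}\mu_j,
\qquad \mu_j=j\int_0^1s^{j-1}u(Hs)\,ds.
\]
Put $y=\ell/a\ge1$ and $p=\lceil18\ell/\log(2+y)\rceil=O(d(\ell,\Lambda))$. Since $y/\log(2+y)\ge\sqrt{2+y}/3$, we have $p/(ea)\ge2\sqrt{2+y}$. Therefore
\[
\sum_{j>p}\frac{a^j}{j!}\le\sum_{j>p}\Bigl(\frac{ea}{p}\Bigr)^j\le(2+y)^{-p/2}\le e^{-9\ell}.
\]
Once $\mu_1,\dots,\mu_p$ are quantised, $F_u(k)$ varies by at most $e^ae^{-2\ell}/2+e^{-9\ell}\le e^{-\ell}$.

Next consider a band $b/2<k\le b$. Expanding $e^{(b-k)s}$ gives
\[
F_u(k)=\sum_{j\ge0}\frac kb\Bigl(1-\frac kb\Bigr)^j\mu_{b,j},
\qquad \mu_{b,j}=\int_0^Hbe^{-bs}\frac{(bs)^j}{j!}u(s)\,ds.
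\]
The weights sum to one, and those with $j\ge3\ell$ sum to at most $2^{-3\ell}\le e^{-\ell}/2$. Thus $\lceil3\ell\rceil$ moments suffice for the band.

If $\Lambda\le\ell$, no bands are needed. Otherwise $\lceil\log_2(\Lambda/\ell)\rceil$ bands cover the remaining rates. In both cases we use $O(d(\ell,\Lambda))$ moments. Alternatively, at most $1+\log_2(k_{\max}/k_{\min})$ bands cover all the rates.
\end{proof}

\subsection{Approximation in variable dimension}

Rounding each tissue separately can move a state out of the reachable set. We therefore store actual prefixes of schedules and discard those that have a nearby substitute.

\begin{theorem}[Scalarisation with any number of compartments]\label{thm:upper}
Under Assumptions~\ref{ass:comp}--\ref{ass:cond}, let $\eps\in(0,1)$ and $e^\ell\ge20(1+\kappa)/\eps$. A deterministic algorithm returns a schedule with $J\le(1+\eps)J^\star$, where $J^\star$ is the optimal cost, in time
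\[
\poly(N)\exp\bigl(O(\ell D)\bigr),\qquad D=\min\{r,d(\ell,\Lambda)\}.
\]
The bound also holds with $D$ replaced by $\ell\log(2k_{\max}/k_{\min})$.
\end{theorem}

\begin{proof}
Put $\delta=\eps\bar P/(10(1+\kappa))\ge2\bar Pe^{-\ell}$ and $\eps'=\eps T_0/(4(E+1))$. Start with the empty prefix. At each layer, extend every retained prefix by every action. Replay each candidate from $P^0$ to estimate its state within $\delta$ in $\|\cdot\|_\infty$ and its accumulated cost within $\eps'$. Scan the candidates in order of increasing estimated cost. Retain one if its estimated state is more than $3\delta$ from those of all candidates already retained. At the end, return the retained schedule whose total cost, estimated within $\eps'$, is least.

The true states of retained prefixes are more than $\delta$ apart, so Lemma~\ref{lem:reach} bounds their number. Each replay and comparison takes time $\poly(N+\ell)$. This gives the running time.

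Every discarded prefix has a retained substitute whose true state is within $5\delta$ and whose accumulated cost is larger by at most $2\eps'$. Start from an optimal schedule and, for $j=1,\dots,E$, replace its current prefix of length $j$ by such a substitute when necessary. By \eqref{eq:suffix}, this step adds at most $2\eps'+5\delta\lambda\Gamma_j$ to the total cost. Including the final selection, the loss is at most
\[
2(E+1)\eps'+5\delta\lambda\Gamma\le\eps T_0\le\eps J^\star.\qedhere
\]
\end{proof}

Suppose that $\kappa\le\poly(N)$. The running time is $\exp(O(\log^3(N/\eps)))$ if either $\Lambda$ or $k_{\max}/k_{\min}$ is polynomially bounded. It is $\exp(O(\log^2(N/\eps)))$ if the half times lie in a fixed compact subinterval of $(0,\infty)$, whatever the horizon. For fixed $r$ the algorithm is an FPTAS.

\begin{theorem}[Risk caps]\label{thm:cap}
Under Assumptions~\ref{ass:comp}--\ref{ass:cond}, suppose that the cap $R\le\rho$ is feasible, with least duration $T^\star$. Let $\eta>0$ and
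\[
e^\ell\ge20\left(1+\frac{\bar P\Gamma+(E+1)\rho}{\eta}\right).
\]
A schedule with $T\le T^\star$ and $R\le\rho+\eta$ can be found in time $\poly(N)\exp(O(\ell D))$.

Suppose also, as in \cite[Corollary 7.3]{Marsh}, that for every $\eta\le\eta_0$ a schedule with $R\le\rho+\eta$ can be repaired in polynomial time, within the same menus, to meet the cap with added duration at most $K_{\rm rep}\eta$. Then the choice $\eta=\min\{\eta_0,\eps T_0/K_{\rm rep}\}$ yields $R\le\rho$ and $T\le(1+\eps)T^\star$.
\end{theorem}

\begin{proof}
Use $\delta=\eta/(10\Gamma)\ge2\bar Pe^{-\ell}$ and estimate accumulated risks within $\eps'=\eta/(8(E+1))$. Drop candidates whose estimate exceeds $\rho+\eta-\eps'$. Place the others in $O(E+e^\ell)$ risk bins of width $\eps'$. Within each bin, perform the preceding scan in order of exact duration.

A substitution at layer $j$ does not increase duration and adds at most $3\eps'+5\delta\Gamma_j$ to total risk. The successive substitutes of an optimal schedule therefore have total risk at most
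\[
\rho+3E\eps'+5\delta\Gamma\le\rho+\eta-2\eps'.
\]
Risk increments are nonnegative, so their prefixes are never dropped. Return the shortest retained schedule whose estimated total risk is at most $\rho+\eta-\eps'$. Repair adds at most $\eps T_0\le\eps T^\star$ to its duration.
\end{proof}

\section{Hardness in variable dimension}

Call an instance \emph{plain} if it uses air throughout, starts with every tissue at equilibrium, has $\lambda=1$ and $\Psi\equiv0$, and has rational data with explicitly listed piecewise linear penalties. We encode $3$-colouring in plain instances.

Each of $r$ selected rates acts as a register. Early stops write an integer into every register. Later stops read a register by charging the squared difference between its content and the current time offset. The dwell menus then constrain the differences of consecutively read integers.

Until Section~\ref{sec:match}, $\ell$ is a sufficiently large integer, and $K$ and $r$ are integers with
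\begin{equation}\label{eq:range}
1\le K\le e^\ell,\qquad 3\le r\le d(\ell,K)/4.
\end{equation}
In particular $r=O(\ell^2)$. All implied constants are absolute.

\subsection{Independent control of the registers}

\begin{lemma}[Exponential interpolation]\label{lem:interp}
There are an explicit integer $m\le e^{2\ell}$, explicit rational rates $k_1,\dots,k_r\in[1/r,K]$, and real numbers $\psi_{u,s}$ such that, for all $u,v\le r$ and $s\le m$,
\[
|\psi_{u,s}|\le2^{C_0\ell},\qquad
\Bigl|\sum_{s=1}^m\psi_{u,s}e^{-k_vs/m}-\mathbf 1_{\{u=v\}}\Bigr|\le e^{-4\ell}.
\]
Here $C_0$ is an absolute integer constant.
\end{lemma}

\begin{proof}
Write $\zeta_u=e^{-k_u/m}$. If $K\le400\ell$, take $m=r$ and $k_u=Ku/r$. Let $\psi_{u,s}$ be the coefficient of $\zeta^s$ in
\[
\frac{\zeta}{\zeta_u}\prod_{v\ne u}\frac{\zeta-\zeta_v}{\zeta_u-\zeta_v}.
\]
The interpolation is exact. We have $\zeta_u\ge e^{-K/r}$ and $|\zeta_u-\zeta_v|\ge e^{-K/r}K|u-v|/r^2$. Also
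\[
\prod_{v\ne u}|u-v|=(u-1)!\,(r-u)!\ge\frac{(r-1)!}{2^{r-1}}\ge\Bigl(\frac r{2e}\Bigr)^{r-1}.
\]
Thus $|\psi_{u,s}|\le e^K(4er/K)^{r-1}$. This is $e^{O(\ell)}$, because \eqref{eq:range} gives $r=O(\ell/\log(2+\ell/K))$.

If $K>400\ell$, take $m=rK$ and $k_u=20\ell(1+1/\ell)^u$. By \eqref{eq:range},
\[
r\le\tfrac12\ell\log(K/\ell)\le\ell\log\bigl(K/(20\ell)\bigr),
\]
so $k_r\le K$. The Blaschke product
\[
\mathcal B_u(\zeta)=\zeta\prod_{v\ne u}\frac{\zeta-\zeta_v}{1-\zeta_v\zeta}
\]
is bounded by one on the unit disc, so its Taylor coefficients have modulus at most one. Put $\chi=\log(1+1/\ell)$. From $x\le\sinh x\le xe^x$ for $x\ge0$ we get
\[
\frac{|\zeta_u-\zeta_v|}{1-\zeta_u\zeta_v}
=\frac{\sinh(|k_u-k_v|/(2m))}{\sinh((k_u+k_v)/(2m))}
\ge e^{-1/r}\tanh\frac{|u-v|\chi}{2}.
\]
The function $\log\coth x$ is decreasing and has integral $\pi^2/8$ over $(0,\infty)$. Hence
\[
|\mathcal B_u(\zeta_u)|\ge e^{-1}\prod_{i\ge1}\tanh^2\frac{i\chi}2
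\ge e^{-1-\pi^2/(2\chi)}\ge e^{-6\ell}.
\]
Let $\psi_{u,s}$ be the Taylor coefficients of $\mathcal B_u/\mathcal B_u(\zeta_u)$. The full series interpolates exactly. Truncating it at degree $m$ changes its value at $\zeta_v$ by at most
\[
e^{6\ell}\sum_{s>m}\zeta_v^s\le e^{6\ell}me^{-k_v}\le e^{-12\ell}.\qedhere
\]
\end{proof}

\subsection{A staircase with isolated ceiling contacts}

Take $P_a(z)=1+z$ and $w=1/20$, so that air supplies $q=0.79(z+0.95)$. We label depths by $q$ and start at $q_0=4$ with all tissue pressures equal to $4$. Air is feasible throughout for the oxygen window $[0.16,1.6]$ and a narcotic depth limit equal to the starting depth, with oxygen counted as non-narcotic. Any ceiling $\alpha+\beta q$ with $\alpha\ge1$ and $0<\beta\le1$ satisfies Assumption~\ref{ass:comp}.

Fix the data of Lemma~\ref{lem:interp}, a number $m'\le2r^2$ of reads, and $f=m+m'+2$. Let $\Delta$ be the reciprocal of an integer, with
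\begin{equation}\label{eq:Delta}
f\Delta\le\frac1{100rK},\qquad \frac1\Delta\le e^{O(\ell)},
\qquad\text{and put}\quad\theta=\frac{\Delta}{4K}.
\end{equation}
Stops $1,\dots,f$ lie at the levels defined by $q_{j+1}=q_j-\Delta_j$, where $\Delta_m=1$ and every other drop $\Delta_j$ equals $\Delta$. Their nominal dwells are $\bar\tau_j=1/m$ for $j\le m$ and $\bar\tau_j=\theta$ for $j>m$. Stops $1,\dots,m$ write. Each index $j\in\mathcal I:=\{m+1,\dots,m+m'\}$ reads a prescribed register $u(j)$.

For now, transits are instantaneous. For dwells $\tau\ge0$, put $t_0=0$ and $t_j=\tau_1+\dots+\tau_j$. A tissue of rate $k$ loses pressure during every stop, and it ends stop $j$ at
\[
p_j(k)=q_j+\sum_{0\le l<j}\Delta_le^{-k(t_j-t_l)}.
\]
Bars denote nominal values. Put $W_i(k)=\sum_{0\le l<i}\Delta_le^{k\bar t_l}$. The drops sum to less than $2$. So if $\tau=\bar\tau+\delta x\ge0$ and $\|x\|_1\le U$, Taylor's theorem gives
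\begin{equation}\label{eq:taylor}
|p_j-\bar p_j|\le2k\delta U,\qquad
\Bigl|p_j-\bar p_j+\delta ke^{-k\bar t_j}\sum_{i\le j}W_i(k)x_i\Bigr|\le(k\delta U)^2.
\end{equation}
Since $\bar t_m=1$ and $\Delta_m=1$, for $k\le K$ we have
\begin{equation}\label{eq:W}
1\le e^{-k}W_{m+1}(k)\le2,\qquad
1\le\frac{W_i(k)}{W_{m+1}(k)}\le1+2f\Delta\quad(m<i\le f).
\end{equation}
The linear form to be tested at $j\in\mathcal I$ is
\[
Z_j(x):=\sum_{i\le j}\frac{W_i(k_{u(j)})}{W_{m+1}(k_{u(j)})}\,x_i.
\]
Its coefficients lie in $[0,2]$.

\begin{lemma}[Isolated contact]\label{lem:contact}
For each $k\in[1/r,K]$ and $j\in\mathcal I$ there is a line $M^0(q)=\alpha+\beta q$, with $\alpha\ge2$ and $1/(8rK)\le\beta\le1/2$, that has the following property. Under the nominal dwells, a tissue of rate $k$ meets $M^0$ on arrival at stop $j+1$, and it stays at least $\Delta^2/(32rK)$ below $M^0$ throughout every other stop.
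\end{lemma}

\begin{proof}
Put $\nu=1-e^{-k\theta}$, so that $\Delta/(8rK)\le\nu\le\Delta/4$. For $m\le i<f$, let $\xi_i=\bar p_i-q_{i+1}$ be the excess on arrival at stop $i+1$. Then $\xi_m\ge1$ and $\xi_i\le2$. For $m\le i\le f-2$,
\[
\xi_{i+1}-\xi_i=\Delta-\nu\xi_i\ge\Delta/2.
\]
The slopes between consecutive arrival points $(q_{i+1},\bar p_i)$ are
\[
\sigma_i=\frac{\bar p_i-\bar p_{i+1}}{\Delta}=\frac{\nu\xi_i}{\Delta}\in\Bigl[\frac1{8rK},\frac12\Bigr],
\]
and they increase by at least $\nu/2$ at each step.

Take $\beta=(\sigma_{j-1}+\sigma_j)/2$ and $M^0(q)=\bar p_j+\beta(q-q_{j+1})$. Every other arrival point with $i\ge m$ lies at least $\Delta\nu/4$ below this line. Pressure decreases during each stop, so the claim holds for the stops after $m$.

At stops $1,\dots,m$ the pressure is at most $4$ and $q\ge q_{j+1}+1$. Moreover $\bar p_j\ge q_m-(j-m)\Delta/2\ge4-f\Delta$. Hence $M^0(q)\ge4-f\Delta+\beta\ge4+1/(10rK)$ at those stops. Finally, $\alpha=\bar p_j-\beta q_{j+1}\ge2$.
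\end{proof}

\subsection{Realising a sum of squares}

\begin{lemma}[Quadratic realisation]\label{lem:quad}
Let $\mathcal X_1,\dots,\mathcal X_f\subset\mathbb Z$ be nonempty. Suppose that $\|x\|_1\le U$ on $\mathcal X=\prod_i\mathcal X_i$, for an integer $1\le U\le e^{O(\ell)}$. In time $e^{O(\ell)}$ one can construct $\delta>0$ and a plain instance whose schedules correspond to the dwells $\bar\tau+\delta x$, $x\in\mathcal X$, such that
\begin{equation}\label{eq:quad}
\Bigl|J(x)-\bar J-\delta\sum_{j\in\mathcal I}Z_j(x)^2\Bigr|\le\frac{\delta}{100}
\end{equation}
for a number $\bar J$ independent of $x$. The instance has $m'+2$ compartments, at most $r+2$ distinct rates, $k_{\max}\le K$ and $H\le2$. The quantities $N$, $\kappa$, $1/\delta$ and $\max_xJ(x)$ are at most $e^{O(\ell)}$.
\end{lemma}

\begin{proof}
Write $O^*(y)$ for a quantity of modulus at most $e^{O(\ell)}y$, where the factor is independent of $x$ and $\delta$. We take $\delta$ small enough that $5K\delta U<\Delta^2/(32rK)$. Then all dwells are positive and their sum is below $3/2$.

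\emph{Step 1: one compartment for each read.}
Fix $j\in\mathcal I$ and $k=k_{u(j)}$. Introduce a compartment of rate $k$ with ceiling $M=M^0-3k\delta U$, where $M^0$ comes from Lemma~\ref{lem:contact}. By \eqref{eq:taylor}, its overshoot on arrival at stop $j+1$ is
\[
X=p_j-M(q_{j+1})\in[k\delta U,\,5k\delta U],
\]
and it lies below its ceiling at every other stop. In particular, it leaves stop $j+1$ below $M(q_{j+2})<M(q_{j+1})$. The overshoot therefore ends during stop $j+1$.

Put
\[
\Xi=M(q_{j+1})-q_{j+1}\in[1/2,2],\qquad
\omega=ke^{-k\bar t_j}W_{m+1}(k)\in[k/2,2k].
\]
The time integral of the overshoot is
\[
\int_0^\infty\bigl((\Xi+X)e^{-kt}-\Xi\bigr)_+dt
=\frac{X-\Xi\log(1+X/\Xi)}{k}
=\frac{X^2}{2k\Xi}+O^*(\delta^3).
\]
Choose the linear penalty with slope $2k\Xi M(q_{j+1})/(\delta\omega^2)$. By \eqref{eq:taylor}, $X=3k\delta U-\delta\omega Z_j(x)+O^*(\delta^2)$. The risk of this compartment is therefore
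\[
\delta\bigl(3kU/\omega-Z_j(x)\bigr)^2+O^*(\delta^2).
\]
Summing over $j\in\mathcal I$ gives
\begin{equation}\label{eq:reads}
\text{const}+\delta\sum_{i=1}^fg_ix_i+\delta\sum_{j\in\mathcal I}Z_j(x)^2+O^*(\delta^2),
\end{equation}
where the $g_i$ do not depend on $\delta$ and $|g_i|\le24m'U$.

\emph{Step 2: cancelling the linear terms.}
Put $\bar g=1+24m'U$ and $C=30\bar g/(\Delta\theta)$. Introduce a compartment of rate $1$ with ceiling $3/2+q$. This ceiling exceeds $4$ at all $f$ stops. Provisionally charge the terminal cost $Cp_f(1)$. By \eqref{eq:taylor},
\begin{equation}\label{eq:load}
T+Cp_f(1)=\text{const}+\delta\sum_{i=1}^f\bigl(1-Ce^{-\bar t_f}W_i(1)\bigr)x_i+O^*(\delta^2).
\end{equation}
To cancel the linear terms of \eqref{eq:reads} and \eqref{eq:load}, stop $i$ must carry the additional risk rate
\[
h_i:=Ce^{-\bar t_f}W_i(1)-1-g_i.
\]
Set $h_0=0$. Let $h$ be the piecewise linear function with $h(4-q_i)=h_i$ for $0\le i\le f$, continued with its last slope. The slope $(h_{i+1}-h_i)/\Delta_i$ is within $2\bar g/\Delta$ of $Ce^{\bar t_i-\bar t_f}$. The first of these main terms, and each increment between them, is at least $Ce^{-2}\theta>4\bar g/\Delta$. Thus $h$ is increasing and convex, with $h(0)=0$ and slopes at most $2C$.

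Introduce a last compartment with rate $\delta^4$, ceiling $4-\delta^2(4-q)$ and penalty $\phi(s)=h(4s/\delta^2)$. Its pressure stays in $[4-8\delta^4,4]$. At stop $i$, its normalised oversaturation $s$ therefore satisfies $4s/\delta^2=4-q_i+O(\delta^2)$. Its risk is $\sum_ih_i\tau_i+O^*(\delta^2)$. Adding this to \eqref{eq:reads} and \eqref{eq:load} leaves
\[
\text{const}+\delta\sum_{j\in\mathcal I}Z_j(x)^2+O^*(\delta^2).
\]
Now fix $\delta=2^{-C_1\ell}$, with the integer constant $C_1$ so large that the error is at most $\delta/400$.

\emph{Step 3: passing to a plain instance.}
We make three changes in order. Each alters the cost by a constant plus an error of at most $\delta/400$. All ceilings are at least $1$ and all pressures are at most $4$, so every normalised oversaturation is at most $4$.

First, remove the terminal cost and append a compulsory stop of length $\vartheta$ at $q=1$. Give the rate $1$ compartment of Step 2 the linear penalty with slope $5C/(2\vartheta)$. It is above its ceiling $5/2$ throughout this stop and contributes $C(p_f(1)-5/2)+O(C\vartheta)$. The other compartments contribute at most $e^{O(\ell)}\vartheta$. A choice $\vartheta=2^{-O(\ell)}$ suffices.

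Second, restore the transits. Let $\Omega\le e^{O(\ell)}$ be a positive integer bounding the sum of the Lipschitz constants of the penalties. Transits add $T_0$ to the time and at most $4\Omega T_0$ to the risk. They shift each pressure during the holds by at most $4KT_0$, because $|\dot P_i|\le4K$ and holds do not increase differences. The cost thus changes by $O(\Omega KT_0)$, and an ascent rate $\dot z_{\max}=2^{O(\ell)}$ suffices. The menu at the starting depth is $\{0\}$. We now have $H\le2$.

Third, write each penalty as a nonnegative combination of hinge functions. The breakpoints, rates, depths and dwells are already rational. The hinge weights and ceiling coefficients do not affect the pressures, and the cost is $e^{O(\ell)}$-Lipschitz in them. Rounding the irrational ones to $O(\ell)$ binary places preserves Assumption~\ref{ass:comp} and gives \eqref{eq:quad}.

We may take $\bar P=4$, $L_j=2\Omega$ and $L_\Psi=1$, and we have $J\le2+8\Omega$. The size bounds follow. It remains to check evaluation. On each hold or transit, a pressure is an affine function of time plus one exponential, so each breakpoint is crossed at most twice. The crossings can be located by bisection. Between crossings, the risk of a hold has a closed form. On a transit we have $KT_0\le1$ and an affine denominator in $[1,6]$, so Taylor expansions on a bounded number of pieces converge geometrically. Hence Assumption~\ref{ass:cond} holds.
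\end{proof}

\subsection{The reduction from colouring}

\begin{proposition}[Colourings from approximate schedules]\label{prop:colour}
Assume \eqref{eq:range}, and let $G$ be a graph with at most $(r-1)\ell$ vertices. One can decide whether $G$ is $3$-colourable in time $e^{O(\ell)}$ with at most one call to a routine that returns a $(1+\eps)$-optimal schedule. The call is made on a plain instance with $O(r^2)$ compartments, at most $r+2$ distinct rates, $Hk_{\max}\le2K$, and
\[
3^\ell\le N\le e^{O(\ell)},\qquad (1+\kappa)/\eps\le e^{O(\ell)}.
\]
\end{proposition}

\begin{proof}
Split the vertices into groups $V_1,\dots,V_{r-1}$ of size at most $\ell$. Number the pairs consisting of a group and one of its $3$-colourings by distinct positive integers $i\le B:=r3^\ell$. Give pair $i$ the code $2Bi^2+i\le3B^3$. A nonzero difference of two codes determines both: its residue modulo $2B$ gives $i-i'$, and then the difference itself gives $i+i'$.

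Let $\mathcal S_u$ be the set of codes for $V_u$. For $u<v<r$, let $\mathcal S_{uv}$ consist of the differences $\varsigma'-\varsigma$ for which $\varsigma\in\mathcal S_u$ and $\varsigma'\in\mathcal S_v$ together colour $G[V_u\cup V_v]$ properly. If some $\mathcal S_{uv}$ is empty, reject $G$.

Register $r$ will hold zero. Read it first, with menu $\{0\}$. Then, for each pair $u<v<r$, read the registers $u,v,r$ with the respective menus
\[
\mathcal S_u,\qquad\mathcal S_{uv},\qquad-\mathcal S_v.
\]
This defines $u(j)$ and $\mathcal X_j$ for $j\in\mathcal I$, with $m'=1+3\binom{r-1}2$. Put $\mathcal X_{f-1}=\mathcal X_f=\{0\}$ and
\[
\Delta=\frac1{100frK(m')^2B^3},\qquad U_0=\frac{14rB^32^{C_0\ell}}{\Delta}.
\]
For $i\le m$, let $\mathcal X_i$ contain all integers of modulus at most $U_0$. Apply Lemma~\ref{lem:quad} with $U=fU_0$. The listed menus make $N\ge3^\ell$. Choose $\eps=2^{-O(\ell)}$ so that $\eps\max_xJ(x)\le\delta/100$.

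We separate $Z_j$ into a written part and a time offset. Put
\[
y_s=x_{m-s+1}+\dots+x_m,\qquad Y_j=x_{m+1}+\dots+x_j,\qquad
\Theta_u=e^{-k_u}W_{m+1}(k_u)\in[1,2].
\]
Exchanging the order of summation gives
\[
A_u:=\sum_{i\le m}\frac{W_i(k_u)}{W_{m+1}(k_u)}x_i
=\frac{\Delta}{\Theta_u}\sum_{s=1}^my_se^{-k_us/m}.
\]
The reading menus have entries of modulus at most $3B^3$, so \eqref{eq:W} yields
\begin{equation}\label{eq:split}
|Z_j-A_{u(j)}-Y_j|\le6m'B^3f\Delta\le\frac1{16m'}.
\end{equation}

Suppose that $G$ has a proper colouring, with codes $\varsigma_1,\dots,\varsigma_{r-1}$, and put $\varsigma_r=0$. The reading menus allow $Y_j=\varsigma_{u(j)}$ for all $j\in\mathcal I$. Let $y_s$ be an integer nearest to $-\Delta^{-1}\sum_u\varsigma_u\Theta_u\psi_{u,s}$. Then $|y_s|\le U_0/2$, so the corresponding $x_1,\dots,x_m$ belong to their menus. By Lemma~\ref{lem:interp},
\[
|A_u+\varsigma_u|\le\frac{m\Delta}2+6rB^3e^{-4\ell}\le\frac1{16m'}.
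\]
The last inequality holds for large $\ell$, because $27<e^4$ and $r,m'$ are polynomial in $\ell$. Hence $|Z_j|\le1/(8m')$ and $\sum_jZ_j^2\le1/64$.

Still assuming that $G$ is colourable, consider any $(1+\eps)$-optimal schedule. Comparing it with the one just built, \eqref{eq:quad} shows that it satisfies
\[
\sum_jZ_j^2\le\frac1{64}+\frac3{100}<\frac1{16}.
\]
By \eqref{eq:split}, $|Y_j+A_{u(j)}|<1/2$ for every read. Each $Y_j$ is an integer, so all reads of a register $u$ return the same value $\widehat\varsigma_u$. The first menu forces $\widehat\varsigma_r=0$. The menus for the pair $u<v$ then force
\[
\widehat\varsigma_u\in\mathcal S_u,\qquad
\widehat\varsigma_v-\widehat\varsigma_u\in\mathcal S_{uv},\qquad
\widehat\varsigma_v\in\mathcal S_v.
\]
Since differences determine pairs of codes, these values colour every $G[V_u\cup V_v]$ properly. They therefore colour $G$ properly.

We accept exactly when the returned schedule decodes to a proper colouring. This happens whenever $G$ is colourable, and it cannot happen otherwise.
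\end{proof}

\subsection{The matching lower bound}\label{sec:match}

Let $\mathcal C(\ell,r,\Lambda)$ consist of the pairs of an instance and an accuracy $\eps$ with at most $r$ distinct rates and
\[
N\le e^\ell,\qquad 20(1+\kappa)/\eps\le e^\ell,\qquad Hk_{\max}\le\Lambda.
\]
For $\Lambda\ge2$, Theorem~\ref{thm:upper} solves this class in time $\exp(O(\ell\min\{r,d(\ell,\Lambda)\}))$.

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Assume ETH. There are constants $c,D_0>0$ with the following property. Let $r(\ell)$ and $\Lambda(\ell)$ be integer functions computable in time $\poly(\ell)$, and put $D_\ell=\min\{r(\ell),d(\ell,\Lambda(\ell))\}$. Suppose that for all large integers $\ell$,
\[
2\le\Lambda(\ell)\le e^\ell,\qquad D_0\le D_\ell\le2D_{\ell-1}.
\]
Then no deterministic algorithm finds $(1+\eps)$-optimal schedules on $\mathcal C(\ell,r(\ell),\Lambda(\ell))$ in time $\exp(c\ell D_\ell)$ for all large $\ell$. This holds even for plain instances with $\kappa\le\poly(N)$ and $O(D_\ell^2)$ compartments.
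\end{theorem}

\begin{proof}
Choose an absolute integer $C_2$ such that, at scale $\ell'$, the running time of Proposition~\ref{prop:colour} and its values of $N$ and $20(1+\kappa)/\eps$ are at most $e^{C_2\ell'}$. Put
\[
\ell'=\lfloor\ell/C_2\rfloor,\qquad K=\min\{\lfloor\Lambda(\ell)/2\rfloor,\,2^{\ell'}\}.
\]
Then $d(\ell',K)=\Theta(d(\ell,\Lambda(\ell)))$. Indeed, if the first term attains the minimum, both arguments in \eqref{eq:d} change by bounded factors. If the second does, both values are $\Theta(\ell^2)$.

Choose an integer $r'$ that is at most $\min\{r(\ell)-2,\,d(\ell',K)/4\}$ and within $2$ of this bound. For large $D_0$ we have $r'\ge3$ and $r'=\Theta(D_\ell)$. Proposition~\ref{prop:colour} with parameters $(\ell',K,r')$ makes its call in $\mathcal C(\ell,r(\ell),\Lambda(\ell))$, on an instance with the stated restrictions. It handles graphs with up to
\[
(r'-1)\ell'\ge c_1\ell D_\ell
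\]
vertices, where $c_1>0$ is absolute.

Given a large graph with vertex set $V$, take the least sufficiently large $\ell$ at which it fits. Minimality gives
\[
|V|>c_1(\ell-1)D_{\ell-1}\ge c_1\ell D_\ell/4.
\]
The supposed algorithm would then decide $3$-colourability in time
\[
\poly(|V|)+e^{O(\ell)}+e^{c\ell D_\ell}\le\exp\bigl(O((c+1/D_0)|V|)\bigr).
\]
For small $c$ and large $D_0$, this contradicts ETH by \cite{IPZ}.
\end{proof}

Table~\ref{tab:regimes} lists the principal cases. For unrestricted $r$ one may take $r(\ell)=2^\ell$.

\begin{table}[ht]
\centering
\caption{Optimal running time on $\mathcal C(\ell,r,\Lambda)$. The lower bounds assume ETH.}\label{tab:regimes}
\begin{tabular}{@{}lll@{}}
\toprule
Distinct rates $r$ & $\Lambda$ & Running time\\
\midrule
constant, at least $D_0$ & $2$, $\ell$ or $2^\ell$ & $\exp(\Theta(r\ell))$\\
unrestricted & $2$ & $\exp(\Theta(\ell^2/\log\ell))$\\
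unrestricted & $\ell$ & $\exp(\Theta(\ell^2))$\\
unrestricted & $2^\ell$ & $\exp(\Theta(\ell^3))$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[No FPTAS in variable dimension]\label{cor:nofptas}
Under ETH, finite menu scalarisation has no FPTAS, even on plain instances with $\kappa\le\poly(N)$, $Hk_{\max}\le2$ and $n=O(\log^2N)$.
\end{corollary}

\begin{proof}
Take $\Lambda(\ell)=2$ and $r(\ell)=2^\ell$, so that $D_\ell=\Theta(\ell/\log\ell)$. The instances in the preceding proof have $\log N=\Theta(\ell)$ and satisfy the stated restrictions. An FPTAS would solve them in time $e^{O(\ell)}$, which is eventually below $\exp(c\ell D_\ell)$.
\end{proof}

\begin{remark}[Scope of the lower bound]
Optimality is in terms of $\ell$, $r$ and $\Lambda$. The construction uses $O(r^2)$ compartments, so it does not show that an exponent linear in $n$ is necessary for fixed $n$. It also uses one very slow compartment, so it does not show that the bound in terms of $k_{\max}/k_{\min}$ is optimal. Its penalty slopes and ascent rate are polynomial in $N$, far outside physiological values.
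\end{remark}

\section{Conclusion}

The cost of approximating a finite menu schedule is controlled by the effective dimension $D$. Because the tissues share one input, additional compartments stop raising the exponent once their number passes $d(\ell,\Lambda)$. The product grid can then be replaced by a separated set of actual schedules. Conversely, a single gas and piecewise linear penalties suffice to write and read a number of bits of order $\ell D$. Under ETH, the resulting exponent is optimal throughout the range of Theorem~\ref{thm:lower}.

Several limitations remain. The algorithm is quasi-polynomial only under bounds on the conditioning and on the time scales, and meeting a cap exactly still needs risk repair. We have not optimised the constant in the exponent, so the product grid may be faster for small $n$. Finally, the reduction uses gaps in the dwell menus, and it leaves open the complexity of scheduling with continuous dwell times.

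\end{document}
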